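# The Value of Noisy Feedback in Real-Time Communication Near Capacity

Claude

*Autonomous unpublished manuscript*

*Abstract*— We consider real-time transmission of a bit stream of rate $R$ over a discrete memoryless channel of capacity $C$, whose outputs return to the encoder, uncoded, through a second such channel. The receiver's memory is unrestricted. The tradeoff between delay and reliability near capacity is governed by the *hidden variance* $V_h$, the variance of the information density that remains once the encoder knows its input and the feedback. If $V_h>0$, the optimal error exponent with respect to delay is $(1+o(1))(C-R)^2/(2V_h)$ as $R\uparrow C$. Under the same assumption, we determine the largest rate at every sufficiently small exponent $\alpha$ exactly when the encoder chooses when to read its bits. When the bits arrive at a fixed rate, one design must serve all delays, and the capacity-achieving input is unique, we determine it up to $o(\alpha)$. We also show that every backward channel with linearly independent rows, however noisy, beats the sphere-packing exponent at all rates strictly between the critical rate and capacity.

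## I. Problem Formulation

We study the communication system with noisy feedback of Mahajan and Teneketzis [1]. At each time $t=1,2,\ldots$, an encoder sends $Z_t$ over a forward discrete memoryless channel (DMC) $W(y|z)$, and the receiver observes $Y_t$. The symbol $Y_t$ then passes through an independent backward DMC $\tilde W(\tilde y|y)$. The encoder observes the result $\tilde Y_t$ before it chooses $Z_{t+1}$. This feedback is *passive*: the receiver does not code on the backward channel.

The alphabets $\mathcal Z,\mathcal Y,\tilde{\mathcal Y}$ are finite. We assume that $W$ has capacity $C>0$ and that each $y$ can be produced by some input. Logarithms are natural.

The source consists of independent fair bits $U_1,U_2,\ldots$, of which the encoder holds the first $N_t$ at time $t$. A *design* is a sequence of deterministic rules

$$Z_t=c_t(U^{N_t},\tilde Y^{t-1}),\qquad \hat U(t)=g_t(Y^t), \tag{1}$$

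where $\hat U(t)$ is an estimate of the whole bit sequence. Let $\mathcal E(s,t)$ be the event that $\hat U(t)$ is wrong in one of its first $N_s$ places. We consider three problems.

*Problem 1 (all delays):* Let $N_t=a(t):=\lfloor Rt/\ln2\rfloor$. The pair $(R,\alpha)$ is achievable if some design and some $K<\infty$ satisfy

$$\Pr(\mathcal E(s,t))\le Ke^{-\alpha(t-s)}\quad\text{for all }s\le t. \tag{2}$$

Determine the *anytime capacity* $C_A(\alpha)$, the supremum of such $R$.

*Problem 2 (one delay):* Let $N_t=a(t)$, and judge each bit $d$ steps after its arrival. Let $\mathcal J_T(R,d)$ be the minimum, over designs, of the expected number of bits judged wrong by time $T$. Put $\mathcal J(R,d)=\limsup_T\mathcal J_T(R,d)/T$. Determine the lower and upper limits $\underline E(R)$ and $\overline E(R)$ of $-\frac1d\ln\mathcal J(R,d)$ as $d\to\infty$.

*Problem 3 (the encoder sets the pace):* Let the encoder choose $N_t-N_{t-1}\in\{0,\ldots,b\}$ as a function of $(U^{N_{t-1}},\tilde Y^{t-1})$, where $N_0=0$ and $b$ is a constant of the design. The receiver is not told $N_t$. The pair $(R,\alpha)$ is achievable if some design satisfies (2) and $\liminf_t(\mathbb E N_t)(\ln2)/t\ge R$. Determine the supremum $C_P(\alpha)$ of such $R$.

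Anytime capacity is the quantity that decides whether unstable processes can be tracked and controlled over a channel [2]. Problem 2 is an instance of the problem in [1], with enough receiver memory to store $Y^T$. As in [3], the Markov source is the window of bits that arrived at times $t-d,\ldots,t$, and the distortion counts errors among the oldest. Problem 3 is the streaming counterpart of variable-length coding. A design that achieves $(R,\alpha)$ in Problem 1 also does so in Problem 3, and it shows that $\underline E(R)\ge\alpha$.

Earlier work covers the two extremes of feedback. Without feedback, the delay exponent lies between the random-coding exponent [4] and the sphere-packing exponent [5]–[7]. Near capacity it behaves as $(C-R)^2/(2V)$, where $V$ is the channel dispersion. With noiseless feedback, Sahai [6] obtained exponents that are linear in $C-R$. Such gains can survive an unreliable backward channel if the receiver codes its feedback [8], [9].

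The error exponents obtained for passive feedback concern block codes. Burnashev and Yamamoto [10] found a gain for the binary symmetric channel at low rates and small feedback noise. Kim, Lapidoth and Weissman [11] bounded the exponent of the Gaussian channel. For real-time systems, [1] gives optimality equations and points out the absence of information-theoretic performance bounds. To our knowledge, even the leading term of the delay exponent was unknown for passive noisy feedback.

The main contribution of this paper is to determine what such feedback is worth near capacity. The dispersion splits into a visible part $V_v$, which the encoder can learn from the feedback, and a hidden part $V_h$. Assuming $V_h>0$, we prove the following in Theorem 3, where $\Gamma$ is a single-letter function defined in (4).

1. Both $\underline E(R)$ and $\overline E(R)$ equal $(1+o(1))(C-R)^2/(2V_h)$ as $R\uparrow C$.
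2. $C_P(\alpha)=\Gamma(\alpha)$ for all sufficiently small $\alpha$.
3. $C_A(\alpha)=\Gamma(\alpha)-V_v\alpha/(2C)+o(\alpha)$ as $\alpha\downarrow0$, if the capacity-achieving input is unique.

Thus passive feedback multiplies the delay needed near capacity, for very small error probabilities, by $V_h/V$. Theorem 4 shows that a strict gain persists down to the critical rate whenever $\tilde W$ has linearly independent rows.

Section II defines these quantities. Section III proves achievability and converse bounds that hold at all rates. Section IV matches them near capacity, and Section V discusses what remains open.

## II. Some Preliminaries

### A. The Encoder's Belief

Factor the law of one use of the two channels as

$$W(y|z)\tilde W(\tilde y|y)=F(\tilde y|z)\,B(y|z,\tilde y), \tag{3}$$

where $B$ is defined whenever $F(\tilde y|z)>0$. The kernel $B$ is the encoder's belief about the receiver's current observation. It is a one-letter version of the beliefs used in [1].

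By (1) and (3), the variables of any design can be generated in two steps. First run the encoder against the channel $F$. Then draw the outputs $Y_t$ independently from $B(\cdot|Z_t,\tilde Y_t)$. The encoder has no access to the second step.

### B. Hidden and Visible Variance

For a probability mass function (PMF) $P$ on $\mathcal Z$, let $\mathbb E_P$ denote expectation when $(Z,\tilde Y,Y)\sim PFB$. Write $PW$ for the output PMF and $I(P,W)$ for the mutual information. Put

$$i_P(z,y)=\ln\frac{W(y|z)}{PW(y)},\qquad \bar\imath_P(z,\tilde y)=\sum_yB(y|z,\tilde y)\,i_P(z,y).$$

Let $\mathcal P^*$ be the compact set of capacity-achieving inputs. They share one output PMF, which is strictly positive. For $P\in\mathcal P^*$ and $P(z)>0$, we have $\mathbb E_P[i_P\mid Z=z]=C$ [12, Sec. 4.5].

*Definition 1:* The hidden and visible variances are

$$V_h(P)=\mathbb E_P(i_P-\bar\imath_P)^2,\qquad V_v(P)=\operatorname{Var}_P(\bar\imath_P).$$

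Let $V_h=\min_{P\in\mathcal P^*}V_h(P)$. If $\mathcal P^*=\{P^*\}$, let $V_v=V_v(P^*)$.

Both functions are continuous near $\mathcal P^*$, and their sum is $\operatorname{Var}_P(i_P)$. The dispersion is $V=\min_{P\in\mathcal P^*}\operatorname{Var}_P(i_P)$. If $V>0$ and $\tilde W$ has no zero entries, then $V_h>0$, because $B(\cdot|z,\tilde y)$ then has the same support as $W(\cdot|z)$.

### C. Test Channels

Throughout, $F'$ and $B'$ denote kernels that vanish wherever $F$ and $B$, respectively, vanish. Let $I(P,F',B')$ be $I(Z;Y)$ under $PF'B'$, and let $D(\cdot\|\cdot|\cdot)$ denote conditional divergence.

*Definition 2:* For $\alpha>0$, let

$$\begin{aligned}\Gamma(P,F',\alpha)&=\min\{I(P,F',B'):D(B'\|B|PF')\le\alpha\},\\ \Gamma(P,\alpha)&=\Gamma(P,F,\alpha),\qquad \Gamma(\alpha)=\sup_P\Gamma(P,\alpha).\end{aligned} \tag{4}$$

Thus $\Gamma(\alpha)$ is a sphere-packing rate in which the test channel must leave the law of the feedback unchanged. Mixing a minimizer with $B$ and using convexity gives

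$$\Gamma(P,F',\alpha')\le\Gamma(P,F',\alpha)+(1-\alpha'/\alpha)\ln|\mathcal Y|,\qquad\alpha'<\alpha. \tag{5}$$

We also use the following expansion. If two channels satisfy $|W_2-W_1|\le\epsilon W_1$ on the support of $P$, then

$$I(P,W_2)-I(P,W_1)=\sum_{z,y}P(z)\big(W_2(y|z)-W_1(y|z)\big)\ln\frac{W_1(y|z)}{PW_1(y)}+O(\epsilon^2). \tag{6}$$

The remainder equals $D(W_2\|W_1|P)-D(PW_2\|PW_1)$, which lies in $[0,\epsilon^2]$.

In the next section, time is divided into blocks of length $L$. Block $k$ consists of the times $(k-1)L+1,\ldots,kL$, and $\mathbf Z_k,\mathbf Y_k,\tilde{\mathbf Y}_k$ are the corresponding vectors.

## III. Performance Bounds

### A. A Tree Code Paced by the Feedback

The encoder holds bits back when the feedback suggests that the forward channel has been poor. The receiver decodes this schedule jointly with the bits, so the two never need to agree on what the feedback was. Flow control by a queue comes from [6], the metric for variable-length branches from [13], and the fractional-moment bound from [12].

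*Definition 3:* A *metric* for $P$ is a function $q(z,y)\ge0$ that is positive whenever $P(z)W(y|z)>0$ and satisfies $\sum_zP(z)q(z,y)\le1$ for every $y$. Given $\rho\in(0,1]$, put

$$m(z,\tilde y)=\sum_{y:B(y|z,\tilde y)>0}B(y|z,\tilde y)\,q(z,y)^{-\rho}$$

for $P(z)F(\tilde y|z)>0$, and let $\mu=m(Z,\tilde Y)$.

Fix $P,q,\rho$, a rate $R>0$, and a real function $r(z,\tilde y)$. Let $a_0=0$ and $a_k=a((k-1)L)$. Define the allowances

$$b_1=0,\qquad b_{k+1}=\Big\lceil\frac1{\ln2}\Big(\sum_{t\in\text{block }k}r(Z_t,\tilde Y_t)\Big)^+\Big\rceil .$$

They are at most $b:=\lceil L\max|r|/\ln2\rceil$.

At the start of block $k$, the encoder *releases* the string $w_k$ of the next $\min(b_k,a_k-n_{k-1})$ bits. Here $n_k=|w_1|+\cdots+|w_k|$ and $n_0=0$. The backlog $Q_k=a_k-n_k$ satisfies

$$Q_k=(Q_{k-1}+a_k-a_{k-1}-b_k)^+,\qquad Q_{k-1}\le Q_k+b. \tag{7}$$

A *path* of depth $k$ is a sequence $v^k$ of binary strings, each of length between $0$ and $b$. Each path has a label $\mathbf z(v^k)\in(\operatorname{supp}P)^L$. The encoder sends $\mathbf z(w^k)$ in block $k$.

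Let $\pi(v)=2^{-|v|}/(b+1)$, which is a PMF on these strings, and let $q^L$ be the product of $q$ over a block. After block $k$, the receiver selects a path that maximizes

$$\Lambda(v^k)=\prod_{j\le k}\pi(v_j)\,q^L(\mathbf z(v^j),\mathbf Y_j).$$

It outputs the concatenated strings, followed by zeros, until the next block is complete. Let $S_k$ be the first index at which the selected path differs from $w^k$, with $S_k=\infty$ if there is none.

*Lemma 1:* Let $\alpha,\sigma>0$, and suppose that

$$A_1:=\mathbb E_Pq^{-\rho}<e^{-\alpha},\quad A_2:=\mathbb E_P[q^{-\rho}e^{\rho r}]<e^{-\alpha},\quad A_3:=\mathbb E_Pe^{\sigma(R-r)}<1.$$

Then $L$ and deterministic labels can be chosen so that

$$\sup_k\mathbb E\,2^{\sigma Q_k}<\infty,\qquad \sup_k\sum_{j=1}^ke^{\alpha L(k-j)}\,\mathbb E\big[2^{\sigma Q_{j-1}}1\{S_k=j\}\big]<\infty. \tag{8}$$

*Proof.* For $j\le k$, let $\Omega_{j,k}$ be the sum of $\Lambda(v^k)/\Lambda(w^k)$ over the paths that first differ from $w^k$ at index $j$. Then $S_k=j$ implies $\Omega_{j,k}\ge1$. Set $\Omega_{k+1,k}=1$.

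Fix the labels up to depth $k$, and draw those of depth $k+1$ independently from $P^L$. Let $\mathfrak F_k$ be generated by all source bits and the channel variables of the first $k$ blocks. It determines $w_{k+1}$, $b_{k+1}$ and $Q_{k+1}$.

Condition on $\mathfrak F_k$ and on $(\mathbf Z_{k+1},\mathbf Y_{k+1},\tilde{\mathbf Y}_{k+1})$, and average over the labels of the false paths. By Definition 3, for $j\le k+1$ the mean of $\Omega_{j,k+1}$ is at most

$$\frac{\Omega_{j,k}}{\pi(w_{k+1})\,q^L(\mathbf Z_{k+1},\mathbf Y_{k+1})}.$$

We have $1/\pi(w_{k+1})\le(b+1)2^{b_{k+1}}$. Also $2^{\rho b_{k+2}}\le2(1+e^{\rho\sum r})$, where the sum is over block $k+1$. Given $\mathfrak F_k$, the letters of that block are independent with law $PFB$. Jensen's inequality therefore gives

$$\mathbb E\big[\Omega_{j,k+1}^\rho2^{\rho b_{k+2}}\,\big|\,\mathfrak F_k\big]\le\theta_1\,\Omega_{j,k}^\rho2^{\rho b_{k+1}},\qquad\theta_1=2(b+1)(A_1^L+A_2^L). \tag{9}$$

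From (7), $2^{a_{k+2}-a_{k+1}}\le2e^{RL}$ and $2^{-b_{k+2}}\le e^{-\sum r}$, we also get

$$\mathbb E\big[2^{\sigma Q_{k+2}}\,\big|\,\mathfrak F_k\big]\le1+\theta_2\,2^{\sigma Q_{k+1}},\qquad\theta_2=2^\sigma A_3^L. \tag{10}$$

Since $b=O(L)$, we can choose $L$ with $e^{\alpha L}\theta_1\le1/2$ and $\theta_2\le1/4$. Put $M=2^{(\sigma+\rho)b}$ and

$$H_k=\sum_{j=1}^ke^{\alpha L(k+1-j)}2^{\sigma Q_{j-1}}\Omega_{j,k}^\rho2^{\rho b_{k+1}},\qquad \Phi_k=\mathbb E\big[H_k+2M\,2^{\sigma Q_{k+1}}\big].$$

The number $\Phi_k$ depends only on labels of depth at most $k$, and $\Phi_0=2M$. By (9) and (7),

$$\mathbb E[H_{k+1}|\mathfrak F_k]\le\tfrac12\big(H_k+M2^{\sigma Q_{k+1}}\big).$$

Together with (10), this shows that the average of $\Phi_{k+1}$ over the new labels is at most $\Phi_k/2+2M$. At each depth, fix labels that do no worse than the average. Then $\Phi_k\le4M$ for all $k$, which implies (8). □

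*Theorem 1:* Let $q$ be a metric for $P$, let $\rho\in(0,1]$ and $R,\alpha>0$, and suppose that $\mathbb E_P\mu<e^{-\alpha}$.

1. If $\mathbb E_P\mu^\kappa<e^{-\alpha}$ for $\kappa=\alpha/(\alpha+\rho R)$, then $(R,\alpha)$ is achievable in Problem 1.
2. If $\alpha+\rho R<-\mathbb E_P\ln\mu$, then $(R,\alpha)$ is achievable in Problem 3.

*Proof.* In both cases $A_1=\mathbb E_P\mu<e^{-\alpha}$.

For part 1, take $\sigma=\alpha/R$ and $r=-(\ln m)/(\rho+\sigma)$. Then $A_2=\mathbb E_P\mu^\kappa$ and $A_3=e^\alpha\mathbb E_P\mu^\kappa$, so Lemma 1 applies.

Let $G_k$ be the number of leading bits that are correct after block $k$. Then $G_k\ge n_{j-1}$ if $S_k=j$, and $G_k\ge n_k$ if $S_k=\infty$. Since $2^{\sigma(a_k-a_{j-1})}\le2^\sigma e^{\alpha L(k-j+1)}$, (8) gives $\sup_k\mathbb E\,2^{\sigma(a_k-G_k)}<\infty$. Apply Markov's inequality to the event $G_k<a(s)$, with $k=\lfloor t/L\rfloor$, to obtain (2).

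For part 2, choose $\alpha_1>\alpha$ with $\alpha_1+\rho R<-\mathbb E_P\ln\mu$, and take $r=-(\ln m+\alpha_1)/\rho$. Then $A_2=e^{-\alpha_1}$. Moreover $\mathbb E_Pr>R$, so $A_3<1$ for small $\sigma>0$.

Let the encoder read each bit when it releases it, so that $N_s=n_{\lceil s/L\rceil}$. The first bound in (8) gives $\mathbb En_k\ge a_k-O(1)$, so the rate is $R$. The second gives $\Pr(S_k\le j)\le Ke^{-\alpha L(k-j)}$, and hence (2). □

### B. Converse Bounds

We change the channel in the second of the two steps of Section II-A. The encoder cannot react to such a change. The change can therefore depend on the input type of a whole block, and it can be undone in the past at no cost.

The argument extends the genie-aided method of Pinsker and Sahai [5], [6]. Long blocks are used to handle asymmetric channels in [7], and a related change of measure is used for Gaussian block codes in [11].

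Fix a design, a bound $b$ on $N_t-N_{t-1}$, a kernel $F'$, numbers $0<\alpha'<\alpha''<\alpha$, a block length $L$, and a number of blocks $n$. Let $\ell_k=N_{kL}-N_{(k-1)L}$.

In Problems 1 and 2, let $\mathbf U_k$ be the $\ell_k$ bits that arrive in block $k$. In Problem 3, let $\mathbf U_k$ be the next $bL$ unread bits at the start of block $k$. The encoder reads a prefix of this string, and we replace the rest by fresh bits for later blocks. This does not change the joint law of the bits read and the channel variables.

Call $\omega_k=(\mathbf U_k,\tilde{\mathbf Y}_k)$ the encoder's *record* of block $k$. The string $\mathbf U_k$ is uniform and independent of $\omega^{k-1}$. Each input of block $k$ is a function of $\omega^{k-1}$, $\mathbf U_k$, and the preceding feedback symbols of that block.

*Definition 4:* For each input type $\tau$ of length $L$, choose $B_\tau$ attaining $\Gamma(\tau,F',\alpha')$. Suppose that block $k$ is declared *active* or *inactive* as a function of $\omega^{k-1}$. The *test law* $\Pr'$ uses $F$ and $B$ in inactive blocks. In an active block, it first runs the encoder against $F'$. It then draws the outputs independently from $B_{\tau_k}(\cdot|Z_t,\tilde Y_t)$, where $\tau_k$ is the type of $\mathbf Z_k$.

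The law $\Pr^{(k)}$ is the same, except that the outputs of blocks $1,\ldots,k-1$ are drawn from $B$. Finally, let

$$\Delta_k=\sum_{j\le k,\ j\text{ active}}D(F'\|F|\tau_j).$$

We need one fact about types. Given $\omega^{k-1}$, the joint type of $(\mathbf Z_k,\tilde{\mathbf Y}_k,\mathbf Y_k)$ in an active block is within expected total variation $O(L^{-1/2})$ of $\tau_kF'B_{\tau_k}$. Indeed,

$$\sum_{t\in\text{block }k}1\{Z_t=z\}\big(1\{\tilde Y_t=\tilde y\}-F'(\tilde y|z)\big)$$

is a martingale sum with variance at most $L$, and the outputs are independent given $\omega^k$. The same holds with $\tau_kFB$ in an inactive block.

Below, primes on $I$ and $\mathbb E$ refer to $\Pr'$. We write $\epsilon_L$ for quantities that depend only on $L$, $b$ and the alphabets, and that vanish as $L\to\infty$.

*Lemma 2:* Let $\gamma_k=\Gamma(\tau_k,F',\alpha')$ if block $k$ is active, and $\gamma_k=C$ otherwise. Then

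$$\sum_{k=1}^nI'(\mathbf U_k;\mathbf Y^n|\omega^{k-1})\le L\sum_{k=1}^n\mathbb E'\gamma_k+nL\epsilon_L. \tag{11}$$

*Proof.* All quantities are computed under $\Pr'$. Given $\omega^n$, the output blocks are independent, and the law of $\mathbf Y_k$ depends only on $\omega^k$. Hence

$$I(\omega^n;\mathbf Y^n)\le\sum_k\big[H(\mathbf Y_k)-H(\mathbf Y_k|\omega^k)\big].$$

By the chain rule, the same information is at least

$$\sum_kI(\mathbf U_k;\mathbf Y^n|\omega^{k-1})+\sum_k\big[H(\mathbf Y_k|\omega^{k-1},\mathbf U_k)-H(\mathbf Y_k|\omega^k)\big].$$

So the left side of (11) is at most $\sum_k[H(\mathbf Y_k)-H(\mathbf Y_k|\omega^{k-1},\mathbf U_k)]$.

Let $\hat H$ denote empirical entropy in block $k$. Describing $\mathbf Y_k$ by its type and its index in the type class gives

$$H(\mathbf Y_k)\le L\,\mathbb E\hat H(Y)+|\mathcal Y|\ln(L+1).$$

Now fix $(\omega^{k-1},\mathbf U_k)$, and let $p(\mathbf y)$ be the conditional PMF of $\mathbf Y_k$. Write the joint kernel used for type $\tau$ as $W_\tau(y|z)\tilde W_\tau(\tilde y|z,y)$, completing $\tilde W_\tau$ to a PMF wherever it is undefined. Since $\prod_tW_\tau(y_t|z_t)\le e^{-L\hat H(Y|Z)}$,

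$$\mathbb E\big[p(\mathbf Y_k)e^{L\hat H(Y|Z)}\big]\le\sum_\tau\sum_{\mathbf y}p(\mathbf y)\sum_{\tilde{\mathbf y}}\prod_t\tilde W_\tau(\tilde y_t|z_t,y_t)\le(L+1)^{|\mathcal Z|}.$$

The innermost sum equals one because $z_t$ depends only on earlier feedback symbols. Jensen's inequality now gives

$$H(\mathbf Y_k|\omega^{k-1},\mathbf U_k)\ge L\,\mathbb E\hat H(Y|Z)-|\mathcal Z|\ln(L+1).$$

Thus block $k$ contributes at most $L$ times its expected empirical mutual information, plus $O(\ln L)$. The fact about types and the uniform continuity of mutual information give (11). □

*Lemma 3:* Let $k\le k'\le n$, and let $\mathcal E_k$ be an event determined by the first $k'$ blocks. Suppose that some estimate computed from $\mathbf Y^{k'}$ is correct, outside $\mathcal E_k$, on all bits read in block $k$. Put $p_k=\Pr^{(k)}(\mathcal E_k,\ k\text{ active})$. Then

$$I'(\mathbf U_k;\mathbf Y^n|\omega^{k-1})\ge(\ln2)\,\mathbb E'[\ell_k1\{k\text{ active}\}]-\ln(2bL+2)-bLp_k. \tag{12}$$

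Moreover, suppose that $L$ exceeds a threshold depending only on the channels and $\alpha''-\alpha'$. Then the log-likelihood ratio $\mathcal L$ of $\Pr^{(k)}$ to $\Pr$ on the first $k'$ blocks satisfies

$$\mathcal L\le L\Delta_{k'}+L\alpha''\,\#\{j\text{ active}:k\le j\le k'\}+\Xi. \tag{13}$$

Under $\Pr^{(k)}$, the second moment of $\Xi$ is at most $K_Lk'$, and at most $K_L(k'-k+1)$ if $F'=F$. The constant $K_L$ does not depend on the design, $k$, $k'$ or $n$.

*Proof.* Under $\Pr'$, an observer of $(\omega^{k-1},\mathbf Y^n)$ can discard $\mathbf Y^{k-1}$ and redraw it from $B$, using $\omega^{k-1}$. The resulting variables have law $\Pr^{(k)}$. The observer then forms the receiver's estimate.

Given that estimate and $\omega^{k-1}$, the string $\mathbf U_k$ can be described by three items: the value of $\ell_k$, an error flag, and either its unread bits or, after an error, all of its bits. Apply this entropy bound for each $\omega^{k-1}$ that makes block $k$ active. For the other values, use nonnegativity of information. This proves (12).

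Each active block $j$ contributes $\sum_t\ln(F'/F)$ to $\mathcal L$. This equals $LD(F'\|F|\tau_j)$ plus a term with conditional mean zero given the earlier blocks.

If $j\ge k$, the block also contributes $\sum_t\ln(B_{\tau_j}/B)$. Each divergence between a row of $B_\tau$ and the corresponding row of $B$ is at most $\ln(1/B_{\min})$, where $B_{\min}$ is the smallest positive entry of $B$. By the fact about types, the conditional mean of this contribution is at most $L\alpha'+O(\sqrt L)$. This is at most $L\alpha''$ for large $L$.

Let $\Xi$ be the sum of the centered terms. They are martingale differences. For fixed $L$ they are bounded, since there are finitely many types. If $F'=F$, they vanish for $j<k$. This proves (13) and the moment bounds. □

*Theorem 2:* Let $\alpha>0$.

1. If $(R,\alpha)$ is achievable in Problem 3, or if $\overline E(R)\ge\alpha$, then $R\le\Gamma(\alpha)$.
2. For every $F'$,

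$$C_A(\alpha)\le\sup_P\Big[\Gamma(P,F',\alpha)+\frac C\alpha D(F'\|F|P)\Big]. \tag{14}$$

*Proof.* By (5), it suffices to prove the bounds with $\alpha'$ in place of $\alpha$ on their right sides. Take $L$ large enough for Lemma 3. Combining (11) and (12) gives

$$(\ln2)\,\mathbb E'\sum_{k\text{ active}}\ell_k\le L\sum_k\mathbb E'\gamma_k+nL\epsilon_L+bL\sum_kp_k. \tag{15}$$

To bound $p_k$, we use $\Pr^{(k)}(\mathcal E_k,\mathcal L\le x)\le e^x\Pr(\mathcal E_k)$.

*Problems 1 and 3.* Declare block $k$ active if and only if $\Delta_{k-1}<\alpha'(n-k)$. The active blocks form an initial segment $1,\ldots,\nu$, with $\nu<n$. Writing $D_{\max}=\max_zD(F'(\cdot|z)\|F(\cdot|z))$, we have

$$\alpha'(n-\nu-1)\le\Delta_\nu\le\alpha'(n-\nu)+D_{\max}. \tag{16}$$

Take $k'=n$ and $\mathcal E_k=\mathcal E(kL,nL)$. If block $k$ is active, (13) and (16) give

$$\mathcal L\le L\alpha''(n-k+1)+LD_{\max}+\Xi.$$

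By Chebyshev's inequality, $\Xi\le n^{3/5}$ except with probability $O(n^{-1/5})$. Using (2), we obtain

$$p_k\le O(n^{-1/5})+K\exp\{L\alpha''+LD_{\max}+n^{3/5}-(\alpha-\alpha'')L(n-k)\}.$$

This tends to zero uniformly over $k\le n-n^{2/3}$. Hence $\sum_kp_k=o(n)$.

For Problem 3, take $F'=F$. Then $\nu=n-1$, and the record has the same law under $\Pr'$ and $\Pr$. The left side of (15) is $(\ln2)\,\mathbb EN_{(n-1)L}$. Dividing by $nL$ and letting $n\to\infty$ gives $R\le\Gamma(\alpha')+\epsilon_L$. Now let $L\to\infty$.

For Problem 1, the left side of (15) is at least $RL\,\mathbb E'\nu-\ln2$. By (16),

$$\sum_k\gamma_k\le\sum_{k\le\nu}\Big[\Gamma(\tau_k,F',\alpha')+\frac C{\alpha'}D(F'\|F|\tau_k)\Big]+C.$$

Since $\Delta_\nu\le\nu D_{\max}$, (16) also gives $\nu\ge(n-1)\alpha'/(\alpha'+D_{\max})$. Divide (15) by $L\,\mathbb E'\nu$, and let $n\to\infty$ and then $L\to\infty$. This proves (14).

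*Problem 2.* Choose $\alpha''<\alpha_1<\alpha_2<\alpha$. For infinitely many $d$, we have $\mathcal J_T(R,d)\le2Te^{-\alpha_2d}$ for all large $T$. Take an optimal design for such $d$ and $T$. Let $n=\lfloor T/L\rfloor$ and $F'=F$, and make every block active.

Let $k'=k+\lceil d/L\rceil$, and let $\mathcal E_k$ be the event that some bit arriving in block $k$ is judged wrong. For the last $\lceil d/L\rceil$ blocks, set $p_k=1$, which makes (12) trivial. For the others, (13) and Chebyshev's inequality give $\Pr^{(k)}(\mathcal L>\alpha_1d)=O(1/d)$. Therefore

$$\sum_kp_k\le e^{\alpha_1d}\mathcal J_T(R,d)+n\,O(1/d)+\lceil d/L\rceil .$$

Divide (15) by $nL$. Let $T\to\infty$, then $d\to\infty$ along the chosen sequence, and then $L\to\infty$. This gives $R\le\Gamma(\alpha')$. □

## IV. Determining the Optimal Performance

### A. The Worst Test Channel Provides the Metric

The two bounds meet because the information density of the minimizing test channel in (4) is the right decoding metric.

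Suppose that $V_h>0$. Fix a compact neighborhood $\mathcal N$ of $\mathcal P^*$ in the simplex on which $PW$ is bounded away from zero, $V_h(P)\ge V_h/2$, and $I(P,W)\ge C/2$. The error terms below are uniform over $P\in\mathcal N$.

*Lemma 4:* For all sufficiently small $\alpha$ and every $P\in\mathcal N$, there exist $\rho\in(0,1]$, a metric $q$, and a kernel $B'$ attaining $\Gamma(P,\alpha)$ with the following properties. First, $\rho=\Theta(\sqrt\alpha)$. Second, $q=W'/PW'$ on the support of $P$, where $W'$ is the forward channel induced by $(F,B')$. Third, on the support of $PFB$,

$$\ln q=i_P+O(\rho),\qquad B'/B=1+O(\rho). \tag{17}$$

Finally,

$$\Gamma(P,\alpha)=I(P,W)-\sqrt{2V_h(P)\alpha}+O(\alpha), \tag{18}$$

$$\alpha+\rho\,\Gamma(P,\alpha)=-\mathbb E_P\ln\mu. \tag{19}$$

*Proof.* For $\rho\in[0,1]$, minimize

$$D(B'\|B|PF)+\rho I(P,F,B')$$

over the rows with $P(z)F(\tilde y|z)>0$, leaving the other rows equal to those of $B$. The objective is continuous and strictly convex. Its minimizer $B_\rho$ is therefore unique and continuous in $\rho$, with $B_0=B$.

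The minimizer is positive wherever $B$ is. Otherwise, moving a fraction $\epsilon$ toward $B$ would lower the divergence by order $\epsilon\ln(1/\epsilon)$. By convexity, it would raise the information by only $O(\epsilon)$.

Let $W_\rho$ be the induced forward channel. Put $q=W_\rho/PW_\rho$ on the support of $P$, and $q=0$ elsewhere. This is a metric. The stationarity conditions are

$$B_\rho(y|z,\tilde y)=B(y|z,\tilde y)\,\frac{q(z,y)^{-\rho}}{m(z,\tilde y)}. \tag{20}$$

Substituting (20) shows that the minimum value is $-\mathbb E_P\ln\mu$.

We next bound $\ln q$. Comparison with $B'=B$ gives $D(B_\rho\|B|PF)\le\rho\ln|\mathcal Y|$. By Pinsker's inequality, $PW_\rho$ is bounded away from zero for small $\rho$. So $q$ is bounded above.

Let $(z_0,y_0)$ minimize $q$ over the pairs with $P(z)W(y|z)>0$. Then $m\le q(z_0,y_0)^{-\rho}$, and (20) gives $W_\rho(y_0|z_0)\ge W(y_0|z_0)$. Thus $q(z_0,y_0)$ is at least the smallest positive entry of $W$.

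Since $\ln q$ is bounded, (20) gives $B_\rho/B=1+O(\rho)$, and hence $\ln q=i_P+O(\rho)$. Using (20) once more,

$$B_\rho/B=1-\rho(i_P-\bar\imath_P)+O(\rho^2).$$

Expanding the divergence and applying (6), we obtain

$$D(B_\rho\|B|PF)=\tfrac12\rho^2V_h(P)+O(\rho^3),\qquad I(P,F,B_\rho)=I(P,W)-\rho V_h(P)+O(\rho^2).$$

By continuity, for small $\alpha$ the divergence equals $\alpha$ at some $\rho=\sqrt{2\alpha/V_h(P)}+O(\alpha)$. For this $\rho$, the kernel $B'=B_\rho$ attains $\Gamma(P,\alpha)$, because it minimizes the Lagrangian. Equations (18) and (19) follow. □

### B. Optimal Performance Near Capacity

*Theorem 3:* Suppose that $V_h>0$.

1. There is $\alpha_0>0$ such that $C_P(\alpha)=\Gamma(\alpha)$ for $0<\alpha<\alpha_0$.
2. As $\alpha\downarrow0$, we have $\Gamma(\alpha)-O(\alpha)\le C_A(\alpha)\le\Gamma(\alpha)$ and

$$\Gamma(\alpha)=C-\sqrt{2V_h\alpha}+o(\sqrt\alpha). \tag{21}$$

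3. As $R\uparrow C$, both $\underline E(R)$ and $\overline E(R)$ equal

$$(1+o(1))\,\frac{(C-R)^2}{2V_h}. \tag{22}$$

4. If the capacity-achieving input is unique, then as $\alpha\downarrow0$,

$$C_A(\alpha)=\Gamma(\alpha)-\frac{V_v}{2C}\,\alpha+o(\alpha). \tag{23}$$

If instead $V_h=0$, then $C-O(\alpha)\le C_A(\alpha)\le C$.

*Proof.* Let $P_\alpha$ come within $\alpha^2$ of the supremum defining $\Gamma(\alpha)$. By (18), $\Gamma(\alpha)\to C$. Since $\Gamma(P,\alpha)\le I(P,W)$, the distance from $P_\alpha$ to $\mathcal P^*$ tends to zero. Also, for small $\alpha$ the supremum may be restricted to $\mathcal N$. Equation (21) now follows from (18) and the continuity of $V_h(P)$.

*Part 1.* For $P\in\mathcal N$, take $q$ and $\rho$ from Lemma 4. By (17),

$$\mathbb E_P\mu=1-\rho I(P,W)+O(\rho^2)<e^{-\alpha}$$

for small $\alpha$, because $\alpha=O(\rho^2)$. By (19) and Theorem 1, every positive $R<\Gamma(P,\alpha)$ is achievable in Problem 3. Theorem 2 gives the converse.

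*Parts 2 and 3.* Let $R\in[C/2,C]$ and $\kappa=\alpha/(\alpha+\rho R)$, so that $\kappa\rho\le\alpha/R$. By (17), $\ln\mu=-\rho\bar\imath_P+O(\rho^2)$. Expanding the cumulant generating function of $\ln\mu$ and using (19) gives

$$-\frac1\kappa\ln\mathbb E_P\mu^\kappa=\alpha+\rho\,\Gamma(P,\alpha)-\frac{\kappa\rho^2}2\big(V_v(P)+O(\rho)\big).$$

Theorem 1 requires this to exceed $\alpha/\kappa=\alpha+\rho R$. Hence, for a constant $K_0$, the pair $(R,\alpha)$ is achievable in Problem 1 whenever

$$C/2\le R<\Gamma(P,\alpha)-\frac{\alpha V_v(P)}{2R}-K_0\alpha^{3/2}. \tag{24}$$

Taking $P=P_\alpha$ gives the lower bound in part 2. The upper bound follows from $C_A\le C_P$ and Theorem 2.

Now fix $\epsilon\in(0,1)$, and let $R$ be close to $C$. By (21) and (24), the exponent $(1-\epsilon)(C-R)^2/(2V_h)$ is achievable. At $\alpha=(1+\epsilon)(C-R)^2/(2V_h)$, we have $\Gamma(\alpha)<R$, so $\overline E(R)<\alpha$ by Theorem 2. This proves (22).

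*Part 4.* Now $P_\alpha\to P^*$, so (24) gives the lower bound in (23).

For the upper bound, put $\sigma=\alpha/C$ and

$$\phi(z,\tilde y)=\bar\imath_{P^*}(z,\tilde y)-\sum_{\tilde y'}F(\tilde y'|z)\,\bar\imath_{P^*}(z,\tilde y'),\qquad F'=F\,(1-\sigma\phi).$$

For small $\alpha$, this is a kernel, and

$$\frac C\alpha D(F'\|F|P)=\frac\sigma2\,\mathbb E_P\phi^2+O(\alpha^2). \tag{25}$$

For $P\in\mathcal N$, take $B'$ and $W'$ from Lemma 4. With $\beta=\sigma\max|\phi|$, we have $D(B'\|B|PF')\le(1+\beta)\alpha$. By convexity, $B''=(B'+\beta B)/(1+\beta)$ is feasible for $\Gamma(P,F',\alpha)$.

Let $W''$ be the forward channel induced by $(F',B'')$. By (17), $B''-B'=O(\alpha^{3/2})$ and $B''-B=O(\sqrt\alpha)$. Hence

$$W''(y|z)-W'(y|z)=-\sigma\sum_{\tilde y}F(\tilde y|z)\phi(z,\tilde y)B(y|z,\tilde y)+O(\alpha^{3/2}),$$

and this difference vanishes outside the support of $W$. Apply (6) with $W_1=W'$, whose information density is $\ln q=i_P+O(\sqrt\alpha)$. This gives

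$$\Gamma(P,F',\alpha)\le\Gamma(P,\alpha)-\sigma\,\mathbb E_P[\phi\,i_P]+O(\alpha^{3/2}).$$

With (25), the bracket in (14) is therefore at most

$$\Gamma(\alpha)-\sigma h(P)+O(\alpha^{3/2}),\qquad h(P)=\mathbb E_P[\phi\,i_P]-\tfrac12\mathbb E_P\phi^2.$$

The function $h$ is continuous. Under $P^*$ we have $\phi=\bar\imath_{P^*}-C$, so $h(P^*)=V_v/2$. Given $\epsilon>0$, choose a neighborhood of $P^*$ inside $\mathcal N$ on which $h\ge V_v/2-\epsilon$.

Outside this neighborhood, the bracket in (14) is at most $I(P,F',B)+O(\alpha)$. That quantity stays a fixed distance below $C$ as $\alpha\downarrow0$. Hence

$$C_A(\alpha)\le\Gamma(\alpha)-(V_v/2-\epsilon)\,\alpha/C+O(\alpha^{3/2}),$$

which proves (23).

*The case $V_h=0$.* Choose $P\in\mathcal P^*$ with $V_h(P)=0$, and take $q=W/PW$ and $\rho=1/2$. Then $i_P$ is almost surely a function of $(Z,\tilde Y)$, so $\mu=e^{-i_P/2}$. Since $C>0$, the Cauchy–Schwarz inequality gives

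$$\mathbb E_P\mu=\sum_{z,y}P(z)\sqrt{W(y|z)\,PW(y)}<1.$$

For $R\ge C/2$, we have $\kappa=O(\alpha)$ and $-\kappa^{-1}\ln\mathbb E_P\mu^\kappa=C/2-O(\alpha)$. Theorem 1 gives $C_A(\alpha)\ge C-O(\alpha)$. Finally, $C_A(\alpha)\le\Gamma(\alpha)\le C$. □

### C. A Strict Gain Above the Critical Rate

Recall Gallager's function

$$E_0(\rho,P)=-\ln\sum_y\Big(\sum_zP(z)W(y|z)^{1/(1+\rho)}\Big)^{1+\rho}.$$

The supremum of $E_0(\rho,P)-\rho R$ over $P$ and $\rho\in[0,1]$ is the random-coding exponent $E_r(R)$. The supremum over $P$ and $\rho\ge0$ is the sphere-packing exponent $E_{sp}(R)$. Between the critical rate $R_{cr}$ and $C$, the two are equal, positive and continuous [12, Ch. 5]. Moreover [14, Ch. 10],

$$E_{sp}(R)=\max_P\min\{D(W'\|W|P):I(P,W')\le R\}. \tag{26}$$

Without feedback, $\overline E(R)\le E_{sp}(R)$ at these rates [7]. This also follows from (26) and Theorem 2, with $\tilde Y$ constant.

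*Theorem 4:* Suppose that the rows of $\tilde W$ are linearly independent and that $R_{cr}<R<C$. Then $(R,\alpha)$ is achievable in Problem 1 for some $\alpha>E_{sp}(R)$. In particular, $\underline E(R)>E_{sp}(R)$.

*Proof.* Let $(P,\rho)$ attain $E_r(R)$. Since $E_r(R)>0$, we have $\rho>0$. Take

$$q(z,y)=\frac{W(y|z)^{1/(1+\rho)}}{\sum_{z'}P(z')W(y|z')^{1/(1+\rho)}},$$

with $q=0$ if the denominator vanishes. Then $\mathbb E_P\mu=e^{-E_0(\rho,P)}$.

Suppose that $\mu$ is almost surely a constant $c$. For each $z$ in the support of $P$ and each $\tilde y$,

$$\sum_{y:W(y|z)>0}W(y|z)\big(q(z,y)^{-\rho}-c\big)\tilde W(\tilde y|y)=0.$$

Linear independence implies that $q(Z,Y)$ is almost surely a constant $q_0$. Then, for each $y$ with $PW(y)>0$, the positive entries $W(y|z)$ with $P(z)>0$ are equal, and their inputs have total $P$-mass $1/q_0$.

It follows that $E_0(\rho',P)=\rho'\ln q_0$ for every $\rho'\ge0$. Since $E_r(R)>0$, we have $\ln q_0>R$. This makes $E_{sp}(R)$ infinite, a contradiction.

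Thus $\mu$ is not constant. At $\alpha=E_r(R)$, we have $\kappa=\alpha/E_0(\rho,P)\in(0,1)$, so strict concavity gives

$$\mathbb E_P\mu^\kappa<(\mathbb E_P\mu)^\kappa=e^{-\alpha}.$$

Also $\mathbb E_P\mu<e^{-\alpha}$. Both inequalities persist for slightly larger $\alpha$, and Theorem 1 applies. □

### D. Two Examples

Let the forward and backward channels be binary symmetric, with crossover probabilities $p,\eta\in(0,1/2)$. Put $s=p(1-\eta)+\eta(1-p)$. Conditioning the forward noise on $Z\oplus\tilde Y$ gives

$$V=p(1-p)\ln^2\frac{1-p}p,\qquad \frac{V_h}V=\frac{\eta(1-\eta)}{s(1-s)}.$$

For $p=0.1$, this ratio is about $0.61$ when $\eta=0.1$, and about $0.10$ when $\eta=0.01$.

Next, let the forward channel be a binary erasure channel with erasure probability in $(0,1)$. Let the backward channel deliver $Y_t$ with probability $1-\eta$ and a separate loss symbol otherwise, where $0<\eta<1$. Then $V_h=\eta V$.

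Theorems 3 and 4 apply to both examples. In the second, any $\eta>0$ makes the exponent quadratic in $C-R$. Coded feedback over erasure channels keeps it linear [8].

## V. Discussion and Conclusion

When $V_h>0$, the two parts of the channel's randomness have different prices. Hidden fluctuations require a rate margin of about $\sqrt{2V_h\alpha}$. Visible fluctuations can be absorbed by a queue. They cost nothing at small exponents if the encoder sets the pace. In the setting of (23), where the source sets the pace, they cost about $V_v\alpha/(2C)$. A related effect, in which observation noise limits how well a first-passage time can be tracked, was studied in [15].

The gain depends on the streaming form of the problem. For block codes on symmetric channels, even noiseless feedback does not improve the exponent above the critical rate [16]. The code of Section III-A also needs little of the encoder's belief about the receiver: besides its path in the tree, the encoder keeps only a queue and one additive statistic of the feedback per block.

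Several questions remain. For fixed arrivals, we have not determined $C_A(\alpha)$ beyond the $o(\alpha)$ term in (23), and for a single delay we have determined only the leading term (22). Theorems 1 and 2 hold at all rates, but we have matched them only near capacity. The converse bounds apply in particular to the finite-memory receivers of [1]. Our receiver, however, stores all its observations and searches the whole tree, and we do not know how much memory and computation are needed to attain (22).
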